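# Dynamic Reductions beyond Two Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic transaction reduction lets a model checker decide, state by state, how long a thread runs without interruption. The reduction theorem of Günther, Laarman, Sokolova and Weissenbacher requires each transaction to consist of right movers, one commit, and left movers. We prove a reduction theorem that replaces this pattern by the absence of certain conflict configurations, called knots, and that uses simulations instead of bisimulations. It contains the earlier theorem once its termination hypothesis is repaired, and a four-state counterexample shows that a repair is needed.

For programs with deterministic edges and a fixed conflict relation, the new theorem is complete: it covers every dynamic choice of transactions that can be justified by swapping, dropping and completing steps. Under a progress assumption, a sufficient condition can be checked on the runs of the reduced system. On a pipeline with $n$ stages and $m$ rounds, the theorem leaves $2^n+O(nm^2)$ states, where every static reduction that preserves terminal states, and every two-phase dynamic reduction, leaves $m^{\Omega(n)}$.

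## 1 Introduction

A model checker for concurrent software spends much of its effort on interleavings that differ only in the order of commuting steps. Lipton's reduction [13] removes many of them by executing whole transactions atomically. Its classical forms fix the transactions in the program text, so a conflict that is possible in one state splits a transaction in all states.

Günther et al. [10] removed this restriction. They let steps commute up to a bisimulation, which allows the boundaries of a transaction to depend on the state. Their transactions still have Lipton's two-phase shape: after a step that is not a right mover, only left movers may follow.

Figure 1 shows what this shape excludes. The first write of T1 cannot be delayed past T2, and its second write cannot be advanced past T3. A two-phase reduction therefore interrupts T1 when it starts first. Yet T1 can be executed atomically, because the two readers may be reordered around it.

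```
T1: x := 1; y := 1         T2: r := x         T3: s := y

x := 1,  r := x,  s := y,  y := 1      is reordered to
s := y,  x := 1,  y := 1,  r := x
```

*Fig. 1. An atomic block that is not two-phase.*

For fixed transactions, the remedy is to look for cycles of conflicts [15,16]. Enea, Farzan and Klumpp [5] recently used such cycles to characterize the sound atomic blocks of parameterized programs without synchronization. This remedy does not transfer directly to dynamic transactions, since reordering an execution moves its transaction boundaries. Section 2 gives an unsound dynamic reduction in which every execution is conflict serializable.

In Section 4, we prove a reduction theorem that allows both moving boundaries and transactions of arbitrary shape (Theorem 1). Its main hypothesis concerns only the first transaction of each thread. In every execution, one of these must be able to move to the front, unless some unfinished work can be dropped or completed. The theorem applies to nondeterministic systems with any number of states and threads. It contains the theorem of [10], with the repair described in Section 3.

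We then show that the hypothesis is exact for programs with deterministic edges and a fixed conflict relation (Theorem 2). A dynamic choice of transactions can be justified by the usual swapping argument if and only if its instrumentation satisfies Theorem 1. Such programs may block and synchronize arbitrarily.

Section 5 derives a sufficient condition on the runs of the reduced system, assuming that threads block inside transactions only after right movers (Theorem 3). Without synchronization this condition is also necessary, which extends the characterization of [5] to dynamic transactions. Section 6 proves that the resulting reductions can be much smaller than both static and two-phase ones (Theorem 4). All proofs are in Appendix A.

## 2 Motivating Examples

**Pipeline.** The program in Figure 2 has $n$ stages and an auditor. The counters $s_0,\dots,s_n$ range over $\mathbb N\cup\{\bot\}$ and start at $0$, as does $r$. The operation `put` increments a counter unless it is $\bot$, `get` waits for a positive value and decrements it, and `close` sets it to $\bot$. The constant `mode` is chosen initially from $\{0,\dots,n\}$. The loop is unrolled, and the auditor takes a single atomic step.

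```
stage k (1 <= k <= n):
    assume mode == 0 || mode == k;
    repeat m times { put(s[k]); either get(s[k-1]) or skip };
    close(s[k-1])

auditor:
    atomic { assume mode != 0; r := s[mode] }
```

*Fig. 2. A pipeline that can be audited one stage at a time.*

In mode $0$, conflicts only lead downstream, so each stage can be a single transaction. A two-phase reduction cannot exploit this, because `put` enables the next stage and `get` waits for the previous one. A static reduction cannot exploit it either, because in the other modes the auditor sees every counter value.

**Moving boundaries.** Let thread 1 execute $a_1a_2$ and thread 2 execute $b_1b_2$, where

$$a_1: x:=1,\qquad a_2: r_1:=y,\qquad b_1: y:=1,\qquad b_2: r_2:=x,$$

and all variables start at $0$. Let the thread that moves first form one transaction, and let the other form two.

Every execution is conflict serializable with respect to its own boundaries. Indeed, if $a_1$ comes first, then $b_2$ can be serialized last, and $b_1$ conflicts with only one step of $a_1a_2$. Nevertheless, the reduced system misses the outcome $r_1=r_2=1$, since its first thread always reads $0$. Serializing $a_1b_1a_2b_2$ gives $b_1a_1a_2b_2$, in which the other thread is now the interrupted one.

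## 3 Preliminaries

A *system* has a set $S$ of states, a set of threads with disjoint action sets $\Sigma_i$, and transitions $\sigma\xrightarrow{a}\tau$ for $a\in\Sigma=\bigcup_i\Sigma_i$. All these sets may be infinite, and actions may be nondeterministic. We write $\to_i$ for a step of thread $i$. Paths are finite unless stated otherwise. A path is *solo* if only one thread moves in it. The projection of a word $w$ to $\Sigma_i$ is $w|_i$.

A *simulation* is a preorder $\preceq$ on $S$ such that $\sigma\preceq\sigma'$ and $\sigma\xrightarrow{a}\tau$ imply $\sigma'\xrightarrow{a}\tau'$ for some $\tau'\succeq\tau$. Unlabelled systems are the case $\Sigma_i=\{i\}$. Their symmetric simulations are the thread bisimulations of [10].

**Blocks.** For each thread, the states are partitioned as $S=\mathcal R_i\uplus\mathcal L_i\uplus\mathcal N_i$ into pre-commit, post-commit and external states. Steps of other threads respect this partition. The error states of thread $i$ are $\mathcal E_i\subseteq\mathcal N_i$. We put $\mathcal N=\bigcap_i\mathcal N_i$ and $\mathcal E=\bigcup_i\mathcal E_i$.

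A *block* from $p\in\mathcal N$ is a nonempty solo path of a thread $i$ that ends at its first return to $\mathcal N_i$. We write $p\leadsto p'$ if a block leads from $p$ to $p'$. This is the transition relation of the reduced system.

**Two-phase reduction.** Theorem 1 of [10] assumes thread bisimulations $\cong_i$ with the following properties, for all $i\ne j$.

- **G1.** The sets $\mathcal R_i,\mathcal L_i,\mathcal N_i,\mathcal E_i$ and their complements are preserved by $\to_j$ and $\cong_j$. The set $\mathcal E_i$ is preserved by $\to_i$ and $\cong_i$. No step of $i$ leads from $\mathcal L_i$ to $\mathcal R_i$.
- **G2.** From every state of $\mathcal L_i$, thread $i$ has a solo path to $\mathcal N_i$.
- **G3.** If $\sigma\to_i\sigma_1\to_j\tau$ and $\sigma_1\in\mathcal R_i$, then $\sigma\to_j\sigma_2\to_i\tau'$ for some $\sigma_2$ and $\tau'\cong_j\tau$.
- **G4.** If $\sigma\to_i\sigma_1\to_j\tau$ and $\sigma\in\mathcal L_j$, then the same holds with $(\cong_i\cup\cong_j)^*$ in place of $\cong_j$.

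It asserts that $p\to^*\mathcal E$ if and only if $p\leadsto^*\mathcal E$, for every $p\in\mathcal N$. In this generality the assertion fails.

**Proposition 1.** *There is a system with four states and two threads that satisfies G1–G4 and has a state $p\in\mathcal N$ with $p\to^*\mathcal E$ but not $p\leadsto^*\mathcal E$.*

The reason is that a step that ends a post phase may no longer end it after being moved to the left. The instrumentation of [10] breaks all cycles in post phases and so avoids this problem. We will use the following repair.

- **G2′.** G2 holds. In addition, for each $i$, either $\cong_i$ preserves $\mathcal N_i$, or $i$ has no infinite solo path inside $\mathcal L_i$.

## 4 Dynamic Reduction

### 4.1 Dynamic Conflicts

A right mover can be overtaken by every action of every other thread. We record instead which actions cannot overtake a step. For each thread $i$ and state $\sigma$, let $X_i(\sigma)\subseteq\Sigma$ be a *conflict set*. In a path, a step of $i$ with target $\sigma$ *conflicts with* a later step of another thread if the action of that later step lies in $X_i(\sigma)$.

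We also single out a set $\mathcal Z_i$ of *anchors*, with $\mathcal E_i\subseteq\mathcal Z_i\subseteq\mathcal N_i$. These are the boundaries that no reordering will remove, such as the end of a thread.

**Definition 1 (heads and knots).** Let $\pi$ be a path and let $i$ be a thread that moves in $\pi$.

- The *head* of $i$ consists of its steps up to and including the first one whose target is outside $\mathcal R_i$. If there is no such step, the head consists of all steps of $i$ and is *unfinished*.
- The head is *free* if no step of another thread conflicts with a later step that belongs to the head.
- Thread $i$ is *pending* if the last state of $\pi$ is not in $\mathcal Z_i$. A path without pending threads is *complete*.
- A pending thread is *loose* if its last step conflicts with no later step, or if it has a solo path from the last state of $\pi$ to $\mathcal Z_i$.

A *knot* is a nonempty path that has neither a free finished head nor a loose thread.

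In the first execution of Figure 1, the head of T3 is free and finished. If one thread performed both reads, that execution would be a knot.

### 4.2 Reduction

Fix a set $P\subseteq\mathcal N$ that is closed under $\leadsto$, for instance the reachable states of the reduced system. A state is *fresh* if every nonempty path from $P$ to it begins with a block.

**Definition 2 (annotated system).** An *annotated system* is a system with the sets above, a simulation $\preceq$, and simulations $\preceq_i\ \subseteq\ \preceq$, such that for all $i\neq j$:

1. $S=\mathcal R_i\uplus\mathcal L_i\uplus\mathcal N_i$ and $\mathcal E_i\subseteq\mathcal Z_i\subseteq\mathcal N_i$.
2. Steps of $j$ do not change membership in $\mathcal R_i,\mathcal L_i,\mathcal Z_i,\mathcal E_i$. If $\sigma\to_j\tau$, then $X_i(\tau)\subseteq X_i(\sigma)$.
3. No step of $i$ leads from $\mathcal L_i$ to $\mathcal R_i$.
4. $\mathcal E_i$ and $\mathcal Z_i$ are upward closed under $\preceq$.
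5. If $\sigma\preceq_j\sigma'$, then $X_i(\sigma')\subseteq X_i(\sigma)$, and $\sigma\in\mathcal R_i$ implies $\sigma'\in\mathcal R_i$.
6. If $\sigma\xrightarrow{a}_i\sigma_1\xrightarrow{b}_j\tau$ and $b\notin X_i(\sigma_1)$, then there is a path $\sigma\xrightarrow{b}\sigma_2\xrightarrow{a}\tau'$ such that $\tau\preceq_j\tau'$, or such that $\sigma_2$ is fresh and $\tau\preceq\tau'$.
7. If $\sigma\xrightarrow{a}_i\sigma_1\xrightarrow{b}_j\tau$ and $\sigma\in\mathcal L_j$, then there is a path $\sigma\xrightarrow{b}\sigma_2\xrightarrow{a}\tau'$ with $\tau\preceq\tau'$.
8. Either $i$ has a solo path to $\mathcal Z_i$ from every state of $\mathcal L_i$, or $i$ has a step from every state of $\mathcal L_i$ and no infinite solo path inside $\mathcal L_i$.

Steps into $\mathcal R_i$ need not be movers of any kind. The post phase is optional: if all $\mathcal L_i$ are empty, items 3, 7 and 8 are vacuous.

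A *rearrangement* of a path $\pi$ is a path with the same first state and the same sequence of actions for each thread, whose last state is $\succeq$ that of $\pi$.

**Theorem 1 (reduction).** *Suppose that no path from $P$ in an annotated system is a knot. Then for every $p\in P$:*

*(a) $p\to^*\mathcal E$ if and only if $p\leadsto^*\mathcal E$;*

*(b) every complete path from $p$ has a rearrangement that is a sequence of blocks.*

The difficulty in the proof is that a finished head may be unfinished after it has moved to the front. Item 5 resolves this. The overtaken heads do not get shorter, so each failed attempt increases the total number of pre-commit steps in heads, and this number is bounded.

The second example of Section 2 shows that this part of item 5 is needed. Let the states record which thread moved first, let all simulations ignore that record, and take the final locations as anchors. There are no knots, but (b) fails, because an overtaken first step no longer ends in $\mathcal R_i$.

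**Corollary 1.** *If G1, G2′, G3 and G4 hold, then $p\to^*\mathcal E$ if and only if $p\leadsto^*\mathcal E$, for every $p\in\mathcal N$.*

This is the special case in which $X_i$ is empty on $\mathcal R_i$ and equals $\Sigma$ elsewhere.

### 4.3 Instrumentation

We now determine which dynamic reductions of a program are instances of Theorem 1.

A *program* has a control flow graph (CFG) for each thread. The actions of a thread are the edges of its CFG. Each edge denotes a partial function on the data, so nondeterminism is a choice between edges. A program state $q$ consists of the locations and the data. We write $q\cdot w$ for the result of executing the word $w$ from $q$, when this is possible.

A *conflict relation* $\rhd$ relates edges of different threads. It need not be symmetric. We require, for edges $a,b$ of different threads, that $q\cdot ba=q\cdot ab$ whenever $q\cdot ab$ is defined and $a\rhd b$ fails. Some locations, including the error locations, are declared to be anchors.

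**Definition 3 (policy).** A *policy* assigns to each state $q$ a set $\mathrm{Cut}(q)$ of nonempty single-thread words. This set contains every such word whose last edge enters an anchor. A *block* from $q$ is an executable word in $\mathrm{Cut}(q)$ with no proper prefix in $\mathrm{Cut}(q)$.

The policy is *static* if, for one fixed set of locations, every $\mathrm{Cut}(q)$ consists of the single-thread words whose last edge enters that set.

Fix a set $Q$ of states that is closed under blocks. Definition 1 applies to a word $w$ executable from $q\in Q$ as follows. The head of $i$ is the shortest prefix of $w|_i$ in $\mathrm{Cut}(q)$. If there is none, the head is $w|_i$ and is unfinished. An occurrence of $a$ conflicts with a later occurrence of $b$ if $a\rhd b$. A thread that moves is pending if its last edge does not enter an anchor.

Reduction proofs in the style of [7,12] transform an execution by three moves:

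- *Swap:* replace a factor $ab$ of two different threads by $ba$, provided that $a\rhd b$ fails.
- *Drop:* delete the last letter, provided that its thread is pending.
- *Complete:* append a solo run that takes a pending thread to an anchor.

The policy is *justified* on $Q$ if these moves can turn every word executable from a state of $Q$ into a sequence of blocks.

The *instrumented system* remembers what has happened since the last block. Its states are the pairs $(q,w)$ such that $q\in Q$, the word $w$ is executable from $q$, and no prefix of $w$ is a block. Whenever $q\cdot wa$ is defined, it has the transition

$$
(q,w)\xrightarrow{a}
\begin{cases}
(q\cdot wa,\varepsilon)&\text{if $wa$ is a block from $q$,}\\
(q,wa)&\text{otherwise.}
\end{cases}
$$

We take $P=Q\times\{\varepsilon\}$ and annotate the system as follows.

- $(q,w)\in\mathcal R_i$ if $w|_i$ is nonempty and has no prefix in $\mathrm{Cut}(q)$. All other states are in $\mathcal N_i$.
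- $(q,w)$ is in $\mathcal Z_i$, or in $\mathcal E_i$, if the location of $i$ in $q\cdot w$ is an anchor, or an error location, respectively.
- $X_i(q,w)=\{b\mid a\rhd b\}$ if $a$ is the last letter of $w|_i$, and $X_i(q,w)=\Sigma$ if $w|_i$ is empty.
- $(q,w)\preceq(q',w')$ if $q\cdot w=q'\cdot w'$.
- Each $\preceq_j$ relates equal states. It also relates $(q,w)$ to $(q,w')$ if $q\cdot w=q\cdot w'$, the two words have the same projections, and at least two threads occur in them.

The blocks of this system from $P$ are exactly the blocks of the policy. Hence the reduced system contains none of the recorded words.

**Theorem 2 (completeness).** *For every program, conflict relation, policy and block-closed set $Q$, the following are equivalent.*

*(i) The policy is justified on $Q$.*

*(ii) No word executable from a state of $Q$ is a knot.*

*(iii) The instrumented system satisfies the hypotheses of Theorem 1.*

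Whether a word from $q$ is a knot depends on $\mathrm{Cut}(q)$ and on no other part of the policy. A model checker may therefore choose its transactions separately in each state that it reaches. No consistency between these choices is required.

## 5 Checking the Reduction on Serial Runs

The absence of knots is a property of the unreduced program. We now obtain it from the runs of the reduced one.

An edge $a$ is a *right mover* if $a\rhd b$ holds for no $b$. We consider three classes of programs, each contained in the one before.

- A program is *responsive* if, in every state reachable from $Q$, a thread can run alone to an anchor whenever its location is not an anchor and has an incoming edge that is not a right mover.
- It is *nonblocking* if this holds at every location that is not an anchor.
- It is *synchronization-free* if all edges denote total functions and every location has a CFG path to an anchor.

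In a responsive program every pending thread is loose, so all knots are complete. Only swaps apply to complete words. Being justified then means that every complete word can be swapped into a sequence of blocks, which is the form of soundness studied in [5].

A *serial run* from $q$ is a sequence of blocks followed by a possibly empty solo run that has not yet reached a cut. A CFG path of thread $i$ is *serial at $q$* if it is the projection of such a run. It is *nearly serial at $q$* if it is serial, or is a serial path extended by one CFG edge.

**Definition 4 (critical cycle).** A *critical cycle at $q$* consists of CFG paths $v_1,\dots,v_k$ of $k\ge2$ distinct threads, starting from their locations in $q$. Each $v_r$ has a marked occurrence $t_r$ in its head and a marked occurrence $s_r$ anywhere. We require that $s_r\rhd t_{r+1}$ for all $r$, with indices modulo $k$, and that $s_1$ comes strictly before $t_1$.

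**Theorem 3 (serial witnesses).** *Consider the following statements.*

*(A) No $q\in Q$ has a critical cycle whose paths are nearly serial at $q$.*

*(B) For each $q\in Q$, every nonempty word executable from $q$ whose projections are nearly serial at $q$ has a free head.*

*(C) The policy is justified on $Q$.*

*For responsive programs, (A) implies (B) and (B) implies (C). For nonblocking programs, (B) and (C) are equivalent. For synchronization-free programs, all three are equivalent.*

Condition (A) mentions only serial runs, CFG edges and the conflict relation. An edge plays no role at $q$ unless a serial run from $q$ reaches its source location. For example, initialization code stops contributing conflicts once the reduced system can no longer reach it.

Lipton's condition excludes critical cycles by forbidding the pair $s_1,t_1$. Condition (A) permits this pair as long as the other threads cannot close the cycle. For static blocks and unboundedly many copies of one synchronization-free thread, critical cycles correspond to the dependence chains of [5, Proposition 4.3].

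## 6 Size of the Reduced System

To compare with two-phase reductions, we give them exact information about movers. Let $v$ range over the words of threads other than that of an edge $a$. Call $a$ a *dynamic right mover* at $q$ if $q\cdot va=q\cdot av$ whenever $q\cdot av$ is defined. Call it a *dynamic left mover* at $q$ if this equation holds whenever $q\cdot va$ is defined.

A policy is *two-phase* if it ends a block after every step that is not a dynamic right mover, unless all edges leaving the new location are dynamic left movers in the new state. The instrumentation of [10] obeys this rule for every choice of moving conditions. Indeed, by induction on $v$, its conditions imply the two properties just defined.

We use the pipeline of Figure 2, with the final locations as anchors. Each `put` conflicts with the `get` edges on the same counter, and the auditor conflicts with all other edges in both directions. There are no other conflicts: a `put` can overtake a `get`, and `put` and `close` commute.

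**Theorem 4 (separation).** *Let $n\geq3$ and $m\geq1$, and count the states of the pipeline that are reachable by blocks from its $n+1$ initial states.*

*(a) Some justified policy has at most $2^n+n(2m+3)(m+2)$ states.*

*(b) Every static policy that preserves the reachable terminal states has at least $m^n$ states.*

*(c) Every two-phase policy has at least $m^{\lfloor (n-1)/2\rfloor}$ states.*

For $m=2^n$, this is $2^{O(n)}$ states against $2^{\Omega(n^2)}$.

## 7 Related Work

Lipton's theorem [13] was extended to safety properties by Lamport and Schneider [12] and to liveness by Cohen and Lamport [4]. Flanagan and Qadeer [7] formulated it with phases. The closest work is that of Günther et al. [10], from whom we take the block relation and the idea of commuting up to a relation that may change the phase of the overtaking thread. Laarman [11] obtains dynamic movers from stubborn sets and keeps the two-phase pattern. Cartesian partial-order reduction [9] also chooses transactions per state, by comparing the solo runs of the threads.

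Conflict cycles come from serializability theory [15] and transaction chopping [16]. Definition 4 adapts the critical cycles of Shasha and Snir [17]. Enea, Farzan and Klumpp [5] show that mover reasoning is incomplete, and decide the soundness of static blocks in polynomial time for parameterized programs without synchronization. They also prove coNP-hardness in the presence of locks. Theorems 2 and 3 give characterizations for dynamic blocks, but no new complexity bounds.

A free head is the transaction-level counterpart of an initial step in the theory of source sets [1]. There, the step that moves to the front stays a single step. Here the unit being moved can change its extent, and Theorem 1 has to account for that.

Checking the hypothesis of a reduction in the reduced system is an idea of Stoller and Cohen [18], who apply it to synchronization disciplines. Attiya, Ramalingam and Rinetzky [2] prove such results for locking protocols. Bouajjani et al. [3] detect violations of conflict serializability, for fixed transactions, by interrupting a single transaction. Theorem 3 follows this line of work for arbitrary policies.

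Other extensions use contextual commutativity [6], structured parallelism [8], or commutation with whole trace fragments [14]. Our completeness result is relative to a fixed relation on edges and does not cover these additional arguments.

## 8 Conclusions

Dynamic transactions do not need the two-phase shape. In an annotated system it suffices to exclude knots, and for programs with a fixed conflict relation this condition describes exactly the policies that swapping, dropping and completing can justify. For responsive programs it follows from a check on serial runs. We have not implemented the method. Finding good cut sets cheaply, and encoding them for a symbolic model checker, remain open.

## A Proofs

### A.1 The Counterexample

**Proof of Proposition 1.** Take the states $p,l,e,f$ and the transitions

$$p\to_1l,\qquad l\to_1l,\qquad l\to_1p,\qquad l\to_2e,\qquad e\to_1f,\qquad f\to_1f.$$

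Let $\mathcal L_1=\{l,e\}$ and $\mathcal E_2=\{e,f\}$, and let $\mathcal R_1,\mathcal R_2,\mathcal L_2,\mathcal E_1$ be empty. Let $\cong_2$ be equality, and let $\cong_1$ identify only $e$ and $f$. The latter is a thread bisimulation, because each of these two states has exactly one transition, a step of thread 1 to $f$.

Both $\to_1$ and $\cong_1$ respect $\mathcal E_2$, and the only step of thread 2 stays in $\mathcal L_1$. This gives G1. The steps $l\to_1p$ and $e\to_1f$ give G2, and G3 is vacuous. The only instance of G4 is $l\to_2e\to_1f$. It is matched by $l\to_1l\to_2e$, since $e\cong_1f$.

The error state $e$ is reachable from $p\in\mathcal N$, but every block from $p$ ends in $p$. ∎

### A.2 The Reduction Theorem

The *weight* of a path is the pair (number of pending threads, length), ordered lexicographically. Rearrangement is transitive. By item 4, a rearrangement has no new pending threads, so it is no heavier than the original path. It also ends in $\mathcal E_k$ if the original path does.

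**Lemma 1 (exchange).** *Let $\pi$ be a path from $P$ in which a step $s$ of thread $i$ is immediately followed by a step $t$ of thread $j\neq i$, and $s$ does not conflict with $t$. Then there is a rearrangement $\pi'$, whose action word differs only by exchanging these two actions, such that one of the following holds.*

- *$\pi'$ begins with a block.*
- *For every $k\ne j$, the targets $\sigma$ and $\sigma'$ of corresponding steps of $k$ in $\pi$ and $\pi'$ satisfy $X_k(\sigma')\subseteq X_k(\sigma)$, and $\sigma\in\mathcal R_k$ implies $\sigma'\in\mathcal R_k$.*

**Proof.** Apply item 6, with its notation. If $\sigma_2$ is fresh and $\tau\preceq\tau'$, match the rest of $\pi$ using $\preceq$. The resulting path begins with a block.

Otherwise $\tau\preceq_j\tau'$, and we match the rest using $\preceq_j$. Steps before $s$ are unchanged, and item 5 covers the steps after $t$. The target of $s$ changes from $\sigma_1$ to $\tau'$. Since $\sigma_1\to_j\tau\preceq_j\tau'$, items 2 and 5 cover this step too. ∎

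**Lemma 2 (finishing a block).** *Let $\pi$ be a path from $p\in P$ that begins with a nonempty solo path of thread $i$ ending outside $\mathcal R_i$.*

*(a) If $\pi$ ends in $\mathcal E$, there are a block $p\leadsto p'$ and a path from $p'$ to $\mathcal E$ that is lighter than $\pi$.*

*(b) If $\pi$ is complete, it has a rearrangement that begins with a block.*

**Proof.** Write $\pi=u\rho$, where $u$ is the shortest such solo prefix. If $u$ ends in $\mathcal N_i$, it is a block and $\rho$ is lighter than $\pi$.

Suppose that $u$ ends in $\mathcal L_i$ and that $\rho$ contains a step of $i$. By item 2, all states of $\rho$ before the first such step are in $\mathcal L_i$. Repeated use of item 7 and the simulation $\preceq$ moves this step to the front of $\rho$, and we transfer it to $u$. Call this operation a *pull*. It yields a rearrangement, and by item 3 the new $u$ ends in $\mathcal L_i$ or $\mathcal N_i$.

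Pull as long as possible. If $u$ becomes a block, both claims follow. Otherwise $\rho$ has no step of $i$ and so ends in $\mathcal L_i$. Then $i$ is pending in the rearrangement, and hence in $\pi$. This cannot happen in (b). In (a), the path $\rho$ now ends in $\mathcal E_k$ for some $k\neq i$, and we distinguish the two alternatives of item 8.

Under the first, append to $\rho$ a solo path of $i$ to $\mathcal Z_i$, and resume pulling. The last state stays in $\mathcal Z_i\cap\mathcal E_k$, hence outside $\mathcal L_i$. So pulling stops only when $u$ is a block. The pending threads of the final $\rho$ are among those of $\pi$ and exclude $i$. Thus $\rho$ is lighter than $\pi$.

Under the second, append one step of $i$ and pull it. By items 2 and 4, the new $\rho$ has the same actions as before, ends in $\mathcal E_k$, and has no new pending thread. Repeat while $u$ ends in $\mathcal L_i$. Each round extends $u$ by one step, so by item 8 it eventually becomes a block. The final $\rho$ is shorter than $\pi$ and has no new pending thread. ∎

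**Proof of Theorem 1.** Blocks are paths, which gives one direction of (a). We prove the other direction, and (b), by induction on the weight of a path $\pi$ from $P$ that ends in $\mathcal E$ or is complete, respectively. The empty path is trivial.

Suppose that some rearrangement of $\pi$ satisfies the premise of Lemma 2. That lemma then gives a block to some $p'\in P$ and a lighter path from $p'$, which ends in $\mathcal E$ or is complete, respectively. The induction hypothesis finishes the proof. So assume that no rearrangement satisfies this premise. In particular, Lemma 1 always yields its second alternative.

For a thread $k$, let $\varphi_k$ be the number of its steps that come before its first step with target outside $\mathcal R_k$, counting all its steps if there is none. The sum $\Phi=\sum_k\varphi_k$ is at most the length of the path. Replace $\pi$ by a rearrangement that maximizes $\Phi$. This path is not a knot, which leaves three cases.

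*Case 1: a thread $j$ has a free finished head.* Let the head have $h$ steps, so that $\varphi_j=h-1$. While the first $h$ steps of $j$ do not form a prefix of the path, one of them is immediately preceded by a step of another thread. Exchange the two by Lemma 1. The conflict sets of the other threads' steps do not grow, so none of these steps comes to conflict with a later one of the $h$ steps. The process therefore continues until the $h$ steps form a prefix.

By Lemma 1, no $\varphi_k$ with $k\ne j$ has decreased. By our assumption, all $h$ steps now end in $\mathcal R_j$, so $\varphi_j\geq h$. This contradicts the maximality of $\Phi$.

The remaining cases involve a pending thread $i$, so they concern only (a). There $\pi$ ends in some $\mathcal E_k\subseteq\mathcal Z_k$, and hence $k\ne i$.

*Case 2: a pending thread $i$ has a solo path to $\mathcal Z_i$.* Append this path. By item 2, the result ends in $\mathcal E_k$ and has one pending thread fewer. Apply the induction hypothesis.

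*Case 3: the last step of a pending thread $i$ conflicts with no later step.* Move it to the end by Lemma 1. This is possible because the overtaking thread is never $i$, so the conflict set of the step does not grow. Then delete it. By items 2 and 4, the result ends in $\mathcal E_k$ and has no new pending thread. It is shorter, so the induction hypothesis applies. ∎

**Proof of Corollary 1.** Take $P=\mathcal N$ and $\preceq_i\ =\ \cong_i$, and let $\preceq$ be the transitive closure of the union of the $\cong_i$. Let $X_i$ be empty on $\mathcal R_i$ and $\Sigma$ elsewhere. Put $\mathcal Z_i=\mathcal N_i$ if $\cong_i$ preserves $\mathcal N_i$, and $\mathcal Z_i=\mathcal E_i$ otherwise. Items 1–5 follow from G1, and items 6, 7 and 8 follow from G3, G4 and G2′, respectively.

Consider a nonempty path from $P$. If some step ends outside the pre-commit states of its own thread, take the first such step. All earlier steps have empty conflict sets, so this step ends a free finished head. Otherwise the thread of the last step is pending and loose. Hence there are no knots, and Theorem 1 applies. ∎

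### A.3 Instrumentation

**Proof of Theorem 2.** *(i) implies (ii).* A swap preserves the projections, the final state, and the order of any two occurrences of which the earlier conflicts with the later. It therefore turns a knot into a knot. The other two moves need a loose thread, so they never apply to a knot. A sequence of blocks is empty or begins with a free finished head. Hence no knot can be turned into one.

*(ii) implies (i).* We use induction on the weight of a nonempty word $w$ from $q\in Q$. If a thread is loose, we either complete it, or swap its last letter to the end and drop it. Both decrease the weight.

Otherwise $w$ has a free finished head $B$, and swaps turn $w$ into $Bv$. Then $B$ is a block, and $v$ is a lighter word executable from $q\cdot B\in Q$. The moves that turn $v$ into a sequence of blocks are also moves on $Bv$.

*The instrumented system is always an annotated system.* The relation $\preceq$ is a simulation, because the enabled edges and their effects depend only on the program state. The relations $\preceq_j$ are simulations, because a recorded word in which two threads occur is never reset.

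If $(q,w)\in\mathcal Z_i$, then $w|_i$ is empty or lies in $\mathrm{Cut}(q)$. This gives item 1. A step of $j$ does not change the location of $i$. Either it leaves $q$ and $w|_i$ unchanged, or it is a reset, in which case the recorded projection to $i$ is empty before and after. This gives item 2. Items 4 and 5 follow from the definitions, and items 3, 7 and 8 are vacuous.

For item 6, let $(q,w)\xrightarrow{a}_i\sigma_1\xrightarrow{b}_j\tau$ with $b\notin X_i(\sigma_1)$. Then the first step is not a reset, and $a\rhd b$ fails. So $\tau=(q,wab)$ and $q\cdot wba=q\cdot wab$.

If $wb$ is not a block, the exchanged path ends in $(q,wba)\succeq_j\tau$. If $wb$ is a block, then $\sigma_2=(q\cdot wb,\varepsilon)$, and the exchanged path ends in a state $\succeq\tau$. This $\sigma_2$ is fresh: a nonempty path from $P$ to it contains a reset, and its prefix up to the first reset is a block.

*(ii) is equivalent to (iii).* Paths from $(q,\varepsilon)$ correspond bijectively to words executable from $q$. If the word begins with a block, neither it nor its path is a knot. Otherwise the path contains no reset. Its heads, conflicts, pending threads and loose threads are then those of the word. ∎

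### A.4 Serial Witnesses

**Proof of Theorem 3.** *(A) implies (B).* Let a nonempty word have no free head. For each thread that occurs in it, choose a letter of its head and an earlier letter of another thread that conflicts with it. Following these choices backwards gives a cycle of $k\geq2$ distinct threads.

Number these threads so that the chosen letter $s_r$ of the $r$-th thread precedes and conflicts with the head letter $t_{r+1}$ of the next. If every $t_r$ were no later than $s_r$, their positions in the word would satisfy

$$t_1\le s_1<t_2\le s_2<\dots<t_1,$$

which is impossible. After a rotation, $s_1$ therefore comes strictly before $t_1$. The projections of these threads form a critical cycle.

*(B) implies (C) for responsive programs.* We first prove a claim: for every $q\in Q$, every word $w$ executable from $q$, and every thread $k$, the projection $w|_k$ is serial at $q$.

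We use induction on $|w|$, and may assume that $k$ occurs in $w$. The induction hypothesis for $w$ without its last letter shows that all projections of $w$ are nearly serial. Note also that a free unfinished head can be swapped to the front, so it is itself a serial run.

If the head of $k$ is free and unfinished, this proves the claim. If the last edge of some thread $i\neq k$ is a right mover, swap it to the end, delete it, and apply the induction hypothesis. Assume that neither case applies.

Consider in turn each thread $i\ne k$ whose head is free and unfinished. Its location is not an anchor and its last edge is not a right mover, so it can run alone to an anchor. Append this run up to the first edge after which the head is finished or is no longer free. Before that edge the head was free and unfinished, hence serial. So the projection of $i$ remains nearly serial. The heads of the other threads, and whether they are free, are unaffected.

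The resulting word $w'$ has nearly serial projections and no free unfinished head. By (B), it has a free finished head $B$. Swapping $B$ to the front shows that $B$ is a block, and that the rest of $w'$ is executable from $q\cdot B\in Q$.

Let $v$ be $w$ with the letters belonging to $B$ removed. It is a prefix of that rest, so it is executable from $q\cdot B$. It is shorter than $w$, because the thread of $B$ occurs in $w$. By induction, $v|_k$ is serial at $q\cdot B$. No letter of $k$ was appended, so $w|_k=(Bv)|_k$, which is serial at $q$. This proves the claim.

By the claim and (B), every nonempty word executable from $Q$ has a free head. If that head is unfinished, its thread is pending, and therefore loose. So there are no knots, and Theorem 2 gives (C).

*(C) implies (B) for nonblocking programs.* Take a nonempty word without a free head, and run its pending threads to anchors one after another. No new thread moves, and no head becomes free. The result is a knot, which contradicts Theorem 2.

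*(B) implies (A) for synchronization-free programs.* Given a critical cycle with nearly serial paths, write $v_1=uv$, where $u$ ends with $s_1$. The word $u\,v_2\cdots v_k\,v$ is executable and has nearly serial projections. In it, each $s_r$ precedes $t_{r+1}$, so no head is free. ∎

### A.5 The Pipeline

**Proof of Theorem 4.** *(a)* In mode $0$, cut only at anchors. The auditor is disabled, and a stage that has started can always finish alone. So every pending thread is loose. In a nonempty complete word, the lowest-numbered stage that occurs has a free finished head, because only stage $k-1$ can conflict with a later step of stage $k$.

In the other modes, cut after every edge. The first letter of any nonempty word is then a free finished head. By Theorem 2, the policy is justified.

In mode $0$, a reduced state is determined by the set of finished stages. Indeed, $s_k$ is $\bot$ if stage $k+1$ has finished. Otherwise it is $m$ if stage $k$ has finished, and $0$ if not. This gives at most $2^n$ states.

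In mode $k>0$, only stage $k$ and the auditor move, and `get` is never enabled. The stage has $2m+3$ locations, which determine the counters. The auditor has either not run or has read one of $m+1$ values. This gives at most $(2m+3)(m+2)$ states for each such mode.

*(b)* For $0<c<m$ and each $k\geq1$, the program has a reachable terminal state in mode $k$ with $r=c$. To preserve it, the policy must cut at a location of stage $k$ that follows exactly $c$ puts. A static policy cuts at this location in mode $0$ as well.

In mode $0$, each stage can stay at its initial location, or advance by blocks to any of these $m-1$ locations by always choosing `skip`. The choices for different stages are independent, which gives $m^n$ states.

*(c)* Work in mode $0$ and leave all odd stages unstarted. Let an even stage $k<n$ run, always choosing `skip`.

After its $c$-th `put`, stage $k+1$ can execute $c$ rounds that all choose `get`. Before that `put` it cannot. So the `put` is not a dynamic right mover. The `get` edge at the next location is disabled, but becomes enabled once stage $k-1$ has performed a `put`. So it is not a dynamic left mover.

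A two-phase policy therefore ends a block after each of these puts. Each of the $\lfloor(n-1)/2\rfloor$ even stages below $n$ can independently be stopped after any of its $m$ puts, which gives the bound. ∎
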